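# Collision Singularities under an Unknown Code Law: Information Spectrum and Honest Physical Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp resolution limits for coherent dictionaries have been derived under a code law that is known up to finitely many parameters. For a simplex of atoms at separation $s$, the hardest feature is then its orientation, with information $s^6$. We determine the limits when the code law is an infinite-dimensional nuisance, known only to be $K$-sparse and invariant under a given permutation group.

The main theorem gives the order of the semiparametric efficient information in every direction of the dictionary. It covers overcomplete and hierarchical collisions, and every light-tailed code law with a continuous component on each support. The exponent is the least transverse degree of a polynomial constraint that detects the direction. For a simplex block, a confidence correspondence with finite-sample coverage over the whole nuisance class attains this exponent without knowing the law.

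The resulting limits differ from the parametric ones even when the codes are in fact masked Gaussian. If they are known to be exchangeable, orientation keeps information $s^6$, but the size of the block has only $s^{2K+2}$. A test signal can supply the missing information. The optimal physical resolution from $N$ training signals and $T\gtrsim s^{-2}$ test replicates is

$$
s\wedge\left\{\frac1{\sqrt N\,s^2}+\frac{s}{\sqrt{Ns^{2K+2}+Ts^2}}\right\},
$$

apart from a logarithmic transition window for unbounded codes. If only sparsity is known, orientation information falls to $s^{2K+4}$, and test replication cannot compensate.

## 1. Introduction

A statement about which physical components are present in a signal inherits the uncertainty of the dictionary used to express it. Peng (2026a) quantified this effect for a simplex of atoms colliding at scale $s$. With $N$ training mixtures, the orientation of the simplex has information $Ns^6$. Once the test support is resolved, the best honest physical resolution is

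$$
s\wedge(\sqrt N\,s^2)^{-1}. \tag{1.1}
$$

That analysis takes the training codes to follow a known exchangeable masked-Gaussian law, or a Bernoulli–Gaussian law with unknown activation probability. The codes are never observed, however. Near a collision, a small change in their law can imitate a change of the atoms. We therefore ask what resolution is possible when coverage must hold for every code law with the stated qualitative properties.

The answer is governed by polynomial identities that hold throughout the nuisance class. Each factor transverse to the collision axis costs one power of $s$, while factors along the axis cost nothing. Such identities give lower bounds on information. Our main result is the converse: no other function of the data improves the exponent.

**Contributions.**

**C1.** We find the order of the efficient information in every direction, for any symmetry group and for overcomplete and hierarchical blocks (Theorem 6.1).

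**C2.** We compute this spectrum at exchangeable laws. Exchangeability preserves the $s^6$ orientation information, but the scale of the block becomes the weakest direction when $K\ge3$. Without exchangeability, orientation has information $s^{2K+4}$ (Theorem 6.2).

**C3.** For simplex blocks we construct a correspondence whose coverage needs no density or moment condition on the codes. It adapts to the exponent of the true law (Theorem 6.3).

**C4.** We prove matching finite-sample train–test bounds over the whole simplex shell in the exchangeable model. They identify when test replication compensates for an unknown code law (Theorem 6.4).

Section 2 isolates the mechanism, and Section 3 compares earlier work. Sections 4 and 5 define the experiment and the procedure. Section 6 states the results and Section 7 explains them. Complete proofs are in the appendix.

## 2. A dilation thought experiment

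Let $D$ be a simplex of $q$ atoms. Put $J=\mathbf1\mathbf1^\top/q$, $P=I-J$ and $M=I+\varepsilon P$. The dictionary $DM^{-1}$ is the same simplex contracted about its centroid. It produces the same signals from the codes $Mc$, and these are exchangeable whenever $c$ is. Exchangeability alone therefore cannot determine the size of the block.

Sparsity does distinguish the two dictionaries, because $Mc$ is no longer $K$-sparse. But no nonzero polynomial of degree at most $K$ vanishes on all $K$-sparse vectors. The first available constraint has degree $K+1$, which suggests information $s^{2K+2}$.

The table lists the information per observation for a displacement of order $s$, at masked-Gaussian codes with largest support size $K$. The known-law column is from Peng (2026a), whose model also contains a separated atom. The other two columns are proved below.

| Motion of the block | Known law | Exchangeable and $K$-sparse | Only $K$-sparse |
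|---|---|---|---|
| Centre | $s^2$ | $s^2$ | $s^{2K+2}$ |
| Shape | $s^4$ | $s^4$ | $s^{2K+2}$ |
| Orientation | $s^6$ | $s^6$ | $s^{2K+4}$ |
| Scale | $s^4$ | $s^{2K+2}$ | $s^{2K+2}$ |

## 3. Related work and problem boundary

### 3.1 Parametric codes versus an unknown code law

The physical target, the simplex shell and the practice of profiling a test signal over all retained dictionaries come from Peng (2026a,b). Those papers also exhibit additive train–test information on a restricted one-dimensional orbit. Peng (2026c) obtains sharp separation-dependent rates and adaptive confidence regions for general dictionaries with Bernoulli–Gaussian codes. The lower bounds of Jung, Eldar and Görtz (2016) hold the code law fixed.

Deterministic uniqueness and stability results need no code law (Aharon, Elad and Bruckstein, 2006; Garfinkle and Hillar, 2019). They concern exact data or small errors, whereas our noise exceeds the atom separation. The trade-off between the size of a simplex and the spread of its mixing weights is familiar for Dirichlet weights (Yurochkin et al., 2019).

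### 3.2 Graded Fisher information versus graded efficient information

In parametric weak-signal models, moment degree controls sample complexity and grades the Fisher information (Bandeira et al., 2023; Fan et al., 2023; Balanov, Bendory and Edidin, 2026). Here an infinite-dimensional tangent space must first be projected out, and the signal along the collision axis is not weak. We start from the classical description of that projection through unbiased estimating functions (Lindsay, 1983; Amari and Kawanabe, 1997). The new step reduces all such functions to polynomial constraints, uniformly through the collision.

### 3.3 Polynomial constraints versus their optimality

Vanishing polynomials underlie generalized principal component analysis (Vidal, Ma and Sastry, 2005). Their debiased sample moments estimate algebraic sets under Gaussian noise (González-Sanz et al., 2025). Hermite debiasing and the moment expansion of the $\chi^2$ divergence are standard for Gaussian mixtures (Wu and Yang, 2020). We use these tools, and determine which constraints give optimal resolution.

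## 4. Problem formulation and physical target

### 4.1 Codes and what is known about them

Fix $2\le K<q\le n$. For a $K$-subset $S\subset[n]$, let $V_S$ be the space of vectors supported in $S$, and put $V=\bigcup_SV_S$. Write $c_S=\prod_{j\in S}c_j$. The polynomials vanishing on $V$ form an ideal $\mathfrak a$, spanned by the monomials with at least $K+1$ distinct variables.

For a permutation group $\Gamma\le\mathfrak S_n$, the nuisance class $\mathcal Q_\Gamma$ consists of all $\Gamma$-invariant laws on $V$. The *exchangeable model* has $\Gamma=\mathfrak S_n$. The *sparse model* has trivial $\Gamma$.

A law $Q$ is *spread* if it has an exponential moment and a nonzero absolutely continuous part on each $V_S$.

### 4.2 A general colliding block

The training data are independent copies of

$$
Y=DWc+\xi,\qquad c\sim Q,\quad \xi\sim\mathcal N(0,I_q),
$$

with $c$ and $\xi$ independent. The shape $W\in\mathbb R^{q\times n}$ has column sums one, and any $K+1$ of its columns are independent. Thus $W$ lists the atoms in barycentric coordinates of a frame $D\in\mathbb R^{q\times q}$.

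Write $t(v)=\mathbf1^\top v$, so that $t(Wc)=t(c)$. Complete $t$ to fixed linear coordinates $(t,x_1,\dots,x_{q-1})$ on $\mathbb R^q$, and fix integer weights $w_i\ge1$. The frame collides at scale $s\in(0,1]$ if

$$
\kappa^{-1}\|v\|_s\le\|Dv\|\le\kappa\|v\|_s,
\qquad
\|v\|_s=|t(v)|+\sum_is^{w_i}|x_i(v)|. \tag{4.1}
$$

Equal weights describe one cluster. Unequal weights allow subclusters at finer scales.

The tangent space is $\mathcal A=\{A\in\mathbb R^{q\times n}:\mathbf1^\top A=0\}$. The path $W+\varepsilon A$ has score $\ell_A=\mathbb E[\xi^\top DAc\mid Y]$ and efficient information

$$
\mathcal I(A)=\inf_h\mathbb E\{\ell_A-\mathbb E[h(c)\mid Y]\}^2,
$$

where $h$ ranges over bounded, centred, $\Gamma$-invariant functions.

### 4.3 Null polynomials

For a smooth function $G$ on $\mathbb R^q$, put

$$
\bar G(c)=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}G(W\gamma c),
\qquad
\delta_AG(c)=\nabla G(Wc)^\top Ac.
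$$

A polynomial $G$ is *null* if $\bar G=0$ on $V$. Give the monomial $t^ax^\alpha$ the weight $w\cdot\alpha$. Let $\mathcal J_k$ be the space of null polynomials whose monomials all have weight at most $k$, and define

$$
\mathcal A_k=\{A\in\mathcal A:\mathbb E_Q\,\delta_AG=0\text{ for all }G\in\mathcal J_k\}.
$$

Then $\mathcal A=\mathcal A_0\supset\mathcal A_1\supset\cdots$. The *collision order* $m$ is the least $k$ with $\mathcal A_k=\{0\}$.

### 4.4 The simplex shell and the estimand

For confidence statements we take $n=q$, $W=I$ and $w_i=1$. Given a unit vector $u$, a constant $\kappa_0\ge2$ and a scale $s\le s_0$ with $s_0$ small, let

$$
\mathcal D(s)=\{D:\ u^\top d_j=1,\ \|d_j-u\|\le\kappa_0s\ \text{for all }j,\ \|D^{-1}\|\le\kappa_0/s\}.
$$

These dictionaries satisfy $\|Dv\|\asymp|t(v)|+s\|v\|$, and hence (4.1). The *balanced* dictionary has $d_j=u+sv_j$, where the $v_j$ are the unit vertices of a centred regular simplex in $u^\perp$.

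An independent test experiment with $T$ replicates gives $\bar Z\sim\mathcal N(D\beta,I_q/T)$. The vector $\beta$ has exactly $r$ nonzero entries, all in $[\beta_-,\beta_+]$, where $0<\beta_-<\beta_+$ and $2\le r<q/2$. The target is the set of active rays

$$
\vartheta(D,\beta)=\{[d_j]:\beta_j\ne0\}.
$$

Distances between targets are Hausdorff distances for the sine of the angle between rays.

Fix $\alpha\in(0,1/3)$. A correspondence is *honest* if it covers $\vartheta$ with probability at least $1-\alpha$ for all $D\in\mathcal D(s)$, all $\beta$ and all laws in $\mathcal Q_\Gamma$. The optimal resolution at $Q$ is

$$
\mathcal R_\Gamma(Q)=\inf_{\widehat C\ \mathrm{honest}}\ \sup_{D,\beta}\
\inf\{\rho:\mathbb P_{D,Q,\beta}(\operatorname{diam}\widehat C\le\rho)\ge1-\alpha\}.
$$

We write $\mathcal R_{\rm ex}$ and $\mathcal R_{\rm sp}$ for the two models. The infimum allows procedures tailored to $Q$.

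Constants, including those in $\lesssim$ and $\asymp$, may depend on $Q$ and on the fixed model quantities. They never depend on $s,N,T,D$ or $\beta$.

## 5. An honest confidence construction

Let $\Gamma$ be trivial or $\mathfrak S_q$. For each pair $(k,d)$, fix a basis of the space $\mathcal J_{k,d}$ of polynomials in $\mathcal J_k$ of ordinary degree at most $d$. List all basis elements as $G_1,G_2,\dots$, with indices $(k_j,d_j)$. For a candidate $D'$, define the polynomial

$$
g_{j,D'}=e^{-\Delta/2}(G_j\circ D'^{-1}),
$$

where $\Delta$ is the Laplacian. It satisfies $\mathbb E\,g_{j,D'}(y+\xi)=G_j(D'^{-1}y)$.

**Step 1.** Retain $D'\in\mathcal D(s)$ if, for every $j$,

$$
\Big|\sum_{i=1}^Ng_{j,D'}(Y_i)\Big|
\le z_js^{-k_j}\Big\{\sum_{i=1}^N(1+\|Y_i\|)^{2d_j}\Big\}^{1/2}. \tag{5.1}
$$

The constants $z_j$ are chosen in Appendix A.3 and do not depend on the code law.

**Step 2.** Report $\widehat{\mathfrak C}$, the set of all $\vartheta(D',\beta')$ for which $D'$ is retained, $\beta'$ is admissible, and $T\|\bar Z-D'\beta'\|^2\le\chi^2_{q,1-\alpha/2}$.

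These are closed constraints on a compact parameter set, so the coverage event and the diameter are measurable. An empty output has diameter zero.

## 6. Main results

### 6.1 The information spectrum

**Theorem 6.1 (Efficient information at a collision).** In the setting of Section 4.2, let $\Gamma$ be any permutation group and let $Q\in\mathcal Q_\Gamma$ be spread. Then the collision order $m$ is finite. If $A_k$ is the orthogonal projection of $A$ onto $\mathcal A_{k-1}\ominus\mathcal A_k$, then

$$
\mathcal I(A)\asymp\sum_{k=1}^ms^{2k}\|A_k\|^2,
$$

uniformly over $A\in\mathcal A$, $s\in(0,1]$ and frames satisfying (4.1). For a simplex block, $m\le2K+2$.

**What the theorem gives.** The efficient information matrix has exactly $\dim\mathcal A_{k-1}-\dim\mathcal A_k$ eigenvalues of order $s^{2k}$. These multiplicities are ranks of matrices of code moments.

### 6.2 Symmetry and sparsity identify different directions

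In the simplex case, each direction has a unique orthogonal decomposition

$$
A=b\mathbf1^\top+\Sigma+\Omega+aP.
$$

Here $b\perp\mathbf1$, the matrix $\Sigma$ is symmetric and traceless, $\Omega$ is skew, and $\Sigma\mathbf1=\Omega\mathbf1=0$. The four terms move the centre, shape, orientation and scale.

Put $x=Pc$. An exchangeable law is *nondegenerate* if none of

$$
f_0=\mathbb E\Big[\sum_jx_j^3\,\Big|\,t\Big],\qquad
f_1=\mathbb E[c_1^2c_2\cdots c_K\mid t],\qquad
f_2=\mathbb E[c_1^3c_2\cdots c_K\mid t]
$$

is almost surely zero. Appendix A.2 verifies this for exchangeable masked-Gaussian laws with largest support size $K$. It also does so for all spread nonnegative exchangeable laws when $K<q/2$.

**Theorem 6.2 (Spectra at an exchangeable law).** Let $Q$ be spread and exchangeable.

(i) For every shape $W$ and all weights, $m\ge K+1$ in the exchangeable model and $m\ge K+2$ in the sparse model.

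(ii) For a simplex block and nondegenerate $Q$, the exchangeable model has $m=K+1$ and

$$
\mathcal I(A)\asymp s^2\|b\|^2+s^4\|\Sigma\|^2+s^6\|\Omega\|^2+s^{2K+2}a^2.
$$

(iii) If also $q\ge K+3$, the sparse model has $m=K+2$ and

$$
\mathcal I(A)\asymp s^{2K+2}\sum_{j\ne l}(A_{jl}+A_{lj})^2+s^{2K+4}\|A\|^2.
$$

**What the theorem gives.** The data have the same distribution in (ii) and (iii). The cubic orientation signal is usable only in (ii), where exchangeability is part of the model. Even there, it does not determine the scale.

### 6.3 One correspondence attains every exponent

**Theorem 6.3 (Honesty and adaptation to the code law).** In either model, $\widehat{\mathfrak C}$ is honest for all $N$ and $T$. Let $Q\in\mathcal Q_\Gamma$ be spread, with collision order $m$. There is a constant $C$ with the following properties.

(i) If $Ts^2\ge C$ and $N\ge Cs^{-(4K+4)}$, then for all $D$ and $\beta$, with probability at least $1-\alpha$,

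$$
\operatorname{diam}\widehat{\mathfrak C}\le C/(\sqrt N\,s^{m-1}).
$$

(ii) For every fixed $s$ and $T$,

$$
\liminf_{N\to\infty}\sqrt N\,\mathcal R_\Gamma(Q)\ge C^{-1}s^{1-m}.
$$

### 6.4 When test data replace knowledge of the code law

Let $Q_\tau$ be the conditional law of $c$ given $t=\tau$. Let $\mu_\tau$ be the sum over $S$ of Lebesgue measure on a ball of fixed radius in $V_S\cap\{t=\tau\}$, centred at $\tau\mathbf1_S/K$. An exchangeable law is *regular* if $t$ is sub-Gaussian and, uniformly over almost all $\tau$ and all $k\ge1$,

$$
Q_\tau\gtrsim\mu_\tau,\qquad
(\mathbb E_{Q_\tau}\|c\|^k)^{1/k}\lesssim|\tau|+\sqrt k.
$$

Standard Gaussian coefficients on a uniform $K$-subset are regular. So are uniform mixing proportions on a uniform $K$-subset, multiplied by an independent intensity uniform on $[1,2]$.

Put $\lambda_s=1$ if $t$ is bounded. Otherwise put $\lambda_s=\{\log(1/s)\}^{-b_0}$, for a sufficiently large constant $b_0$.

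**Theorem 6.4 (Finite-sample train–test resolution).** Define

$$
I_{\rm or}=Ns^6,\qquad I_{\rm sc}=Ns^{2K+2}+Ts^2.
$$

(i) Let $Q$ be spread, exchangeable and nondegenerate, and let $Ts^2$ exceed a fixed constant. Then for every $N$,

$$
\mathcal R_{\rm ex}(Q)\lesssim s\{(1\wedge I_{\rm or}^{-1/2})+I_{\rm sc}^{-1/2}\},
$$

and $\widehat{\mathfrak C}$ attains this bound.

(ii) Let $Q$ be regular. Then for all $N$ and $T$,

$$
\mathcal R_{\rm ex}(Q)\gtrsim s\{(1\wedge I_{\rm or}^{-1/2})+(\lambda_s\wedge I_{\rm sc}^{-1/2})\},
\qquad
\mathcal R_{\rm sp}(Q)\gtrsim s\lambda_s\wedge\frac1{\sqrt N\,s^{K+1}}.
$$

These lower bounds remain valid if coverage is required only for laws in $\mathcal Q_\Gamma$ whose density relative to $Q$ lies in $[1-\delta,1+\delta]$, for any fixed $\delta\in(0,1)$.

**What the theorem gives.** For laws satisfying both sets of hypotheses, the bounds on $\mathcal R_{\rm ex}$ match whenever $I_{\rm sc}\ge\lambda_s^{-2}$. This is automatic for bounded $t$.

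For $K\ge3$ and $Ns^6\ge\lambda_s^{-2}$, the known-law rate (1.1) is therefore attainable in the exchangeable model exactly when $T\gtrsim Ns^4$. In the sparse model, the lower bound does not depend on $T$ at all.

## 7. Why the rates arise

### 7.1 Why polynomial constraints suffice

A statistic orthogonal to all nuisance scores has a Gaussian average $G$ satisfying $\bar G=0$ on $V$. The function $G$ is entire, and its Taylor coefficients of weight $k$ have size $s^k$. Its truncation below weight $k$ therefore satisfies the null identity up to $O(s^k)$.

Homogeneity of $V$ lets us correct that error by a finite-dimensional projection. The corrected truncation is a combination of null polynomials with coefficients depending only on $t$. It cannot detect a direction in $\mathcal A_{k-1}$, so only the $O(s^k)$ remainder contributes.

### 7.2 Why the test signal helps in only one model

In the exchangeable model, three transverse moments determine the simplex up to dilation. A well-measured sparse test signal lies on a proper face, and so fixes the dilation.

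In the sparse model, a rotation of two code coordinates replaces $c_1c_2$ by a combination of $c_1c_2$ and $c_2^2-c_1^2$. An exchangeable law averages out the second term in every constraint of degree $K+1$. The rotation also preserves the span of the two atoms, so it is invisible to a test signal that uses both.

## 8. Discussion

The exponent of a collision depends on what is known about the codes as well as on the geometry of the atoms. Knowing the code density to within a small fixed relative error does not restore the parametric exponent.

**Scope.** The dimension is fixed and the noise variance is known. There is one coherent block and no separated anchor. Theorem 6.1 covers overcomplete and hierarchical blocks, while the confidence results concern a supplied simplex shell. No computational guarantee is claimed.

**Normalization.** Exchangeability refers to atoms normalized by $u^\top d_j=1$. The exchangeable pairs in Theorem 6.4(ii) have balanced endpoints, for which unit normalization differs only by a common factor. In the sparse model, the normalization can be absorbed into the code law.

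**Remaining gaps.** We do not determine whether the factor $\lambda_s$ is necessary for Gaussian codes. In the sparse model, the upper bound matches Theorem 6.4(ii) only for $N\gtrsim s^{-(4K+4)}$. Below that size, our proof controls retained dictionaries near the truth but does not exclude distant ones.

## Appendix A. Complete proofs

### A.1 Proof of Theorem 6.1

**Conditional form of the filtration.** Since $V$ is a cone, the homogeneous parts of a null polynomial are null. Also, $tG$ is null exactly when $G$ is. A homogeneous element of $\mathcal J_k$ of degree $d>k$ is divisible by $t^{d-k}$. Hence $\mathcal J_k$ is spanned by products $t^aG$, with $G\in\mathcal J_k$ homogeneous of degree at most $k$.

Because $t(Ac)=0$, we have $\delta_A(t^aG)=t^a\delta_AG$. A signed measure with an exponential moment is determined by its moments. Therefore

$$
A\in\mathcal A_k\iff\mathbb E[\delta_AG\mid t]=0\quad\text{for all }G\in\mathcal J_k, \tag{A.1}
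$$

and it suffices to check homogeneous $G$ of degree at most $k$.

**Finiteness.** Suppose $A\in\bigcap_k\mathcal A_k$. Fix $S$ and a linear form $\ell$ vanishing on $WV_S$. Choose a linear form $\ell'$ with $\ell'(Wc)=\ell(Ac)$ on $V_S$.

The spaces $WV_{S'}$ are distinct and $K$-dimensional. Some polynomial $F$ therefore vanishes on all of them with $S'\ne S$, but not identically on $WV_S$. The polynomial $G=\ell\ell'F^2$ is null, and

$$
0=\mathbb E\,\delta_AG=\mathbb E[\ell(Ac)^2F(Wc)^2\,\mathbf1\{c\in V_S\}].
$$

Since $Q$ is spread, $\ell(Ac)=0$ on $V_S$. Thus $Ae_j\in WV_S$ for every $S\ni j$.

Independence of any $K+1$ columns gives $Ae_j\in\mathbb RWe_j$, and the column sums force $Ae_j=0$. The decreasing sequence $\mathcal A_k$ therefore reaches zero. For a simplex block we may take $F=c_S$, which gives $m\le2K+2$.

**Duality.** For $g$ with $\mathbb E\,g(Y)^2<\infty$, put

$$
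G(v)=\mathbb E\,g(Dv+\xi),\qquad \rho(c)^2=\mathbb E_\xi\,g(DWc+\xi)^2.
$$

Let $z=D(v-Wc)$. A Gaussian change of measure gives $G(v)=\mathbb E_\xi[g(DWc+\xi)e^{z^\top\xi-z^\top z/2}]$. Since $\rho(c)<\infty$ for some $c$, the function $G$ is entire. Cauchy–Schwarz gives, for complex $v$,

$$
|G(v)|\le\rho(c)e^{\|D(v-Wc)\|^2/2},
\qquad
|\delta_AG(c)|\lesssim s\,\rho(c)\|A\|\|c\|. \tag{A.2}
$$

Differentiating the same formula gives $\mathbb E[g\ell_A]=\mathbb E\,\delta_AG$.

The function $g$ is orthogonal to the constants and to all nuisance scores exactly when $\bar G=0$ almost surely. Since $Q$ is spread and $G$ is analytic, this means $\bar G=0$ on $V$. Consequently,

$$
\mathcal I(A)^{1/2}=\sup\{\mathbb E\,\delta_AG:\ \mathbb E\,g(Y)^2\le1,\ \bar G|_V=0\}. \tag{A.3}
$$

**Lower bound.** For $G\in\mathcal J_k$, take $g=e^{-\Delta/2}(G\circ D^{-1})$. By (4.1), its coefficients and its $L^2$ norm are $O(s^{-k})$. Finitely many such $G$ cut out $\mathcal A_k$. Hence

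$$
\mathcal I(A)^{1/2}\gtrsim s^k\operatorname{dist}(A,\mathcal A_k)\ge s^k\|A_k\|.
$$

**Upper bound.** The map $A\mapsto\mathcal I(A)^{1/2}$ is a seminorm. It therefore suffices to prove $|\mathbb E\,\delta_AG|\lesssim s^k$ for unit $A\in\mathcal A_{k-1}$ and every $g$ admitted in (A.3). Note that $\mathbb E\rho^2\le1$.

*Step 1: a null approximation.* Expand $G(t,x)=\sum_\alpha g_\alpha(t)x^\alpha$, and let $F$ be the sum of the terms with $w\cdot\alpha<k$. Put $\mathcal P=\operatorname{span}\{x^\alpha:w\cdot\alpha<k\}$. Let $\mathcal K$ consist of the $p\in\mathcal P$ with $\bar p=0$ on $V\cap\{t=1\}$.

Choose nested complements to $\mathcal K$ in the filtration of $\mathcal P$ by ordinary degree. This gives a projection $\Pi:\mathcal P\to\mathcal P$ with kernel $\mathcal K$ that does not increase degree. Define

$$
R(t,x)=\sum_{w\cdot\alpha<k}g_\alpha(t)\,t^{|\alpha|}(\Pi x^\alpha)(x/t).
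$$

By the degree property, $R$ is a polynomial in $x$ with entire coefficients in $t$.

Each polynomial $x^\alpha-t^{|\alpha|}(\Pi x^\alpha)(x/t)$ is homogeneous and restricts at $t=1$ to an element of $\mathcal K$. It therefore belongs to $\mathcal J_{k-1}$. By (A.1),

$$
\mathbb E[\delta_A(F-R)\mid t]=0. \tag{A.4}
$$

*Step 2: the Taylor remainder.* Call $\tau\in\mathbb R$ *good* if $s^2\mathbb E[\|c\|^2\mid t=\tau]\le1/2$. This implies $|\tau|\lesssim1/s$. For a large fixed $C_1$, let $\Theta(\tau)$ be the supremum of $|G|$ on the complex polydisc

$$
|t-\tau|\le2,\qquad |x_i|\le C_1s^{-w_i}.
$$

By (A.2), $\Theta(\tau)\lesssim\rho(c)$ whenever $t(c)=\tau$ and $s\|c\|\le1$. At good $\tau$, the latter event has conditional probability at least $1/2$. Hence

$$
\mathbb E[\Theta(t)^2\,\mathbf1\{t\text{ good}\}]\lesssim1. \tag{A.5}
$$

Cauchy's estimates give $|g_\alpha(t)|\le\Theta(\tau)s^{w\cdot\alpha}C_1^{-|\alpha|}$ for $|t-\tau|\le2$. In the series for $G-F$, use $s^{w\cdot\alpha}\le s^k$ when $|\alpha|\le k$, and $s^{w\cdot\alpha}\le s^{|\alpha|}$ otherwise. For $\|x\|_\infty\le C_1/(4s)$ this yields

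$$
|G-F|+\|\nabla_x(G-F)\|\lesssim\Theta(\tau)s^k(1+\|x\|)^k. \tag{A.6}
$$

*Step 3: the correction.* Fix a good $\tau$. If $|\tau|\ge1$, take $\zeta=\tau$. Otherwise let $\zeta$ be any point of the complex unit circle. Put $p_\zeta(x)=F(\zeta,\zeta x)\in\mathcal P$.

By analyticity, $\bar G(\zeta c)=0$ for $c\in V$. With $C_1$ large enough, (A.6) therefore gives

$$
\max\{|\bar p_\zeta(c)|:c\in V,\ t(c)=1,\ \|c\|\le2\}
\lesssim\Theta(\tau)s^k|\zeta|^k.
$$

The left side is a fixed seminorm on $\mathcal P$ with kernel $\mathcal K$. Thus $\|\Pi p_\zeta\|$ obeys the same bound.

We have $R(\zeta,x)=(\Pi p_\zeta)(x/\zeta)$ and $|\zeta|\ge1$. Applying the maximum principle when $|\tau|<1$, we conclude that every coefficient of $R(\tau,\cdot)$ is

$$
O\{\Theta(\tau)s^k(1+|\tau|)^k\}. \tag{A.7}
$$

*Step 4: integration.* At good $t$, we claim that

$$
|\delta_AG-\delta_A(F-R)|\lesssim s^k\{\rho(c)+\Theta(t)\}(1+\|c\|)^{2k}.
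$$

The term $\delta_AR$ is controlled by (A.7). If $s\|c\|\le1$, then (A.6) controls $\delta_A(G-F)$. If $s\|c\|>1$, then (A.2) and Cauchy's estimates bound $|\delta_AG|+|\delta_AF|$ by a multiple of $(\rho+\Theta)(s\|c\|)^k$. This proves the claim. By (A.4), (A.5) and Cauchy–Schwarz, good values of $t$ contribute $O(s^k)$ to $\mathbb E\,\delta_AG$.

For the remaining values, put $H=s^2\mathbb E[\|c\|^2\mid t]$. By (A.2), their contribution is at most a multiple of

$$
\{\mathbb E[H\mathbf1\{H>1/2\}]\}^{1/2}\lesssim(\mathbb EH^k)^{1/2}\lesssim s^k.
$$

This proves the theorem. ∎

### A.2 Proof of Theorem 6.2

The tensor $T_q=\sum_j(Pe_j)^{\otimes3}$ spans the permutation-invariant symmetric three-tensors on $\mathbf1^\perp$. We use the following result of Peng (2026a, equation S5.5): for every orthogonal map $O$ of $\mathbf1^\perp$,

$$
\min_{\pi\in\mathfrak S_q}\|O-\pi|_{\mathbf1^\perp}\|\lesssim\|O^{\otimes3}T_q-T_q\|. \tag{A.8}
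$$

In particular, the derivative $\Omega\cdot T_q$ along a rotation is nonzero when $\Omega\ne0$. It is orthogonal to $T_q$, because rotations preserve norms.

**Exchangeable model.** Exchangeability gives

$$
\mathbb E[x\mid t]=0,\qquad
\mathbb E[xx^\top\mid t]=v(t)P,\qquad
\mathbb E[x^{\otimes3}\mid t]=f_0T_q/\|T_q\|^2, \tag{A.9}
$$

with $\mathbb E\,v(t)>0$. A null polynomial of degree at most $K$ has $\bar G\equiv0$, because $\mathfrak a$ begins in degree $K+1$.

The null linear forms are $\ell^\top x$ with $\ell\perp\mathbf1$, and their conditional derivatives are $t\,\ell^\top b$. So $\mathcal A_1=\{b=0\}$.

The new null quadratics are $x^\top Ux$, with $U$ symmetric and traceless on $\mathbf1^\perp$. Their conditional derivatives are $2v(t)\operatorname{tr}(U\Sigma)$. So $\mathcal A_2=\{b=0,\Sigma=0\}$.

The cubic $\langle\Omega\cdot T_q,x^{\otimes3}\rangle$ is null. Its conditional derivative along $\Omega+aP$ is $f_0\|\Omega\cdot T_q\|^2/\|T_q\|^2$. So $\mathcal A_3\subset\mathbb RP$.

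Since $P$ commutes with permutations, $\mathbb E[\delta_PG\mid t]=\mathbb E[\delta_P\bar G\mid t]$. Therefore $P\in\mathcal A_K$.

Finally, the elementary symmetric polynomial $E_{K+1}$ is null, and on $V$,

$$
\delta_PE_{K+1}=-\frac{q-K}{q}\,tE_K.
$$

Since $\mathbb E[tE_K\mid t]=K\binom qKf_1$, we get $\mathcal A_{K+1}=\{0\}$. Theorem 6.1 now gives (ii).

**Sparse model.** The null polynomials are the elements of $\mathfrak a$, so $\mathcal A_K=\mathcal A$. In degree $K+1$ they are spanned by the $c_B$ with $|B|=K+1$. On $V$, the product $c_{B\setminus j}$ is nonzero only if $c$ has support $B\setminus j$. Thus

$$
\mathbb E[\delta_Ac_B\mid t]=f_1\sum_{j\ne l\in B}A_{jl}. \tag{A.10}
$$

For $2\le K+1\le q-2$, the inclusion matrix of pairs in $(K+1)$-subsets has rank $\binom q2$ (Gottlieb, 1966). Hence $\mathcal A_{K+1}$ consists of the directions whose off-diagonal part is skew.

For such $A$ and $l\in B$, the terms $A_{ji}$ with $i,j\in B\setminus l$ cancel in pairs, leaving

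$$
\mathbb E[\delta_A(c_Bc_l)\mid t]=f_2\sum_{j\in B\setminus l}A_{jl}.
$$

If these all vanish, then every $K$ of the $q-1>K$ off-diagonal entries of a column sum to zero. All these entries are then zero, and the column sums give $A=0$. Thus $\mathcal A_{K+2}=\{0\}$, which proves (iii).

**General shapes.** If $G$ is null for $W$, then $G\circ W$ is null for the identity shape on $\mathbb R^n$. Moreover, $\delta_{WA}G=\nabla(G\circ W)^\top Ac$.

By (A.1), the dilation argument above shows that $WP\in\mathcal A_K$ in the exchangeable model, with $P$ now acting on $\mathbb R^n$. By (A.10), $W(e_1-e_2)(e_1+e_2)^\top\in\mathcal A_{K+1}$ in the sparse model. Both directions are nonzero, and neither argument uses nondegeneracy. This proves (i). ∎

**Examples of nondegeneracy.** Put $p_i=\sum_jc_j^i$, so that $\sum_jx_j^3=p_3-3tp_2/q+2t^3/q^2$. For standard Gaussian coefficients on a uniform $k$-subset,

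$$
\mathbb E[tf_0]=3k(1-k/q)(1-2/q).
$$

This is positive for $1\le k\le K$. For $k=K$, both $\mathbb E[t^{K-1}f_1]$ and $\mathbb E[t^Kf_2]$ are positive, and for $k<K$ both are zero. Masked-Gaussian laws are mixtures of rescalings of these laws, so they are nondegenerate.

For spread nonnegative codes, $f_1$ and $f_2$ have positive means. Also $tp_3\ge p_2^2$ and $p_2\ge t^2/K$. If $K<q/2$ and $c\ne0$, then

$$
t\sum_jx_j^3\ge(p_2-t^2/q)(p_2-2t^2/q)>0.
$$

### A.3 Proof of Theorem 6.3

**Coverage.** Uniformly over $D'\in\mathcal D(s)$, the polynomial $g_{j,D'}$ has degree at most $d_j$ and coefficients at most $C_js^{-k_j}$.

Condition on the $\Gamma$-orbits of the codes. At the true $D$, the variables $g_{j,D}(Y_i)$ are independent, with means $\bar G_j(c_i)=0$. Since $|t(c)|+s\|c\|$ is constant on orbits, their second moments are at most

$$
C_js^{-2k_j}(1+|t(c_i)|+s\|c_i\|)^{2d_j}.
$$

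Apply Chebyshev's inequality to their sum. Then use $|t(c_i)|+s\|c_i\|\lesssim\|Y_i\|+\|\xi_i\|$, and bound $N^{-1}\sum_i\|\xi_i\|^{2d_j}$ by Markov's inequality.

This gives a constant $z_j$, independent of $Q$, for which (5.1) fails at the truth with probability at most $\alpha2^{-j-1}$. The true dictionary is therefore retained with probability at least $1-\alpha/2$. The test ball covers $D\beta$ with probability $1-\alpha/2$, which proves honesty.

**Retained dictionaries.** For $D'\in\mathcal D(s)$, put $M=D'^{-1}D$. Then $\mathbf1^\top M=\mathbf1^\top$. Since $\|D-D'\|\lesssim s$, both $M$ and $M^{-1}$ are bounded. So $M$ lies in a fixed compact set of invertible matrices.

Write $\eta_k=s^{-k}/\sqrt N$, and fix a large degree $d$ depending on $Q$. With probability at least $1-\alpha/2$, all sample moments of $Y$ of degree at most $2d$ lie within $O(N^{-1/2})$ of their means. Also $\mathbb E\,g_{j,D'}(Y)=\mathbb E\,G_j(Mc)$. On this event, every retained dictionary satisfies

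$$
|\mathbb E\,G(Mc)|\lesssim\eta_k\|G\|,\qquad G\in\mathcal J_{k,d},\quad k\le2K+2, \tag{A.11}
$$

where $\|G\|$ is the coefficient norm.

For null $G$ and small $A$, we have $\mathbb E\,G((I+A)c)=\mathbb E\,\delta_AG+O(\|A\|^2)$. For large $d$, the linear terms with $G\in\mathcal J_{m,d}$ determine $A$. The space $\mathcal J_{m,d}$ is permutation invariant. Hence there is $\delta_0>0$ such that, for each permutation matrix $\pi$,

$$
\|M-\pi\|\le\delta_0\quad\Longrightarrow\quad\|M-\pi\|\lesssim\eta_m. \tag{A.12}
$$

**Global localization.** The polynomial $G_*=\sum_{|B|=K+1}c_B^2$ belongs to $\mathcal J_{2K+2}$. If $\mathbb E\,G_*(Mc)=0$, then $MV\subset V$, because $Q$ is spread. An invertible such $M$ permutes the spaces $V_S$, and therefore the coordinate axes. Its column sums make it a permutation matrix.

By compactness and (A.11), every retained $M$ is within $\delta_0$ of a permutation once $\eta_{2K+2}$ is small.

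**The physical support.** When the test ball covers $D\beta$, every retained pair satisfies

$$
\|\beta'-M\beta\|\lesssim(s\sqrt T)^{-1}. \tag{A.13}
$$

If $\|M-\pi\|$ is small and $Ts^2$ is large, then $\beta'$ and $\pi\beta$ have the same support. The columns of $M^{-1}\pi-I$ sum to zero, so

$$
\|D'\pi-D\|=\|D(M^{-1}\pi-I)\|\lesssim s\|M-\pi\|. \tag{A.14}
$$

On our affine patch, distances between rays are comparable to distances between atoms. This proves (i).

**Two-point bound.** Suppose that two parameters give data laws at total variation distance less than $1-3\alpha$. Under the first, an honest set contains both targets with probability greater than $\alpha$. Their distance is therefore a lower bound for $\mathcal R_\Gamma$ at the first code law.

We always take the first dictionary $D$ to be balanced. If $M$ is near $I$ and has column sums one, then $DM^{-1}\in\mathcal D(s)$. Distinct atoms remain separated at order $s$. For a common test support $S$, the targets are therefore at distance

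$$
\asymp s\max_{j\in S}\|(M-I)e_j\|. \tag{A.15}
$$

For (ii), take a unit $A\in\mathcal A_{m-1}$, and let the test support contain the index of its largest column. By Theorem 6.1, some bounded, centred, invariant $h$ satisfies $\mathbb E\{\ell_A-\mathbb E[h\mid Y]\}^2\lesssim s^{2m}$.

Consider the path $(D(I+\varepsilon A),(1-\varepsilon h)Q)$. The law of $(c,Y)$ is differentiable in quadratic mean. The same then holds for $Y$, with the conditional expectation of the score as its score (van der Vaart, 1998, Section 25.5).

Set $\varepsilon=\varepsilon_0s^{-m}/\sqrt N$. As $N\to\infty$, the squared Hellinger distance between the training experiments has limit superior $O(\varepsilon_0^2)$. The test divergence tends to zero. A small $\varepsilon_0$ and (A.15) prove (ii). ∎

### A.4 Proof of Theorem 6.4(i)

The diameter is always $O(s)$, so we may assume that $\eta_3$ is small. Work on the events of Appendix A.3, and choose an integer $j\ge0$ with $\mathbb E[t^jf_0]\ne0$. Apply (A.11) and (A.9) to three families of null polynomials.

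1. The polynomials $t\,\ell^\top x$ give $\|PM\mathbf1\|\lesssim\eta_3$. Hence $M=J+M_0+O(\eta_3)$, where $M_0=PMP$.

2. The traceless quadratics in $x$ show that $M_0M_0^\top$ is within $O(\eta_3)$ of a multiple of $P$. On $\mathbf1^\perp$, both $M_0$ and its inverse are bounded. Polar decomposition places $M_0$ within $O(\eta_3)$ of $a_0O$, with $O$ orthogonal and $a_0\asymp1$.

3. The polynomials $t^j\langle U,x^{\otimes3}\rangle$ with $U\perp T_q$ place $O^{\otimes3}T_q$ within $O(\eta_3)$ of $\mathbb RT_q$. Equality of norms places it within $O(\eta_3)$ of $T_q$ or $-T_q$.

Apply (A.8) to $O$ or $-O$. For some permutation $\pi$ and some real $a$,

$$
M=\pi(J+aP)+O(\eta_3).
$$

Since $2r<q$, some coordinate lies outside the supports of both $\beta$ and $\pi^{-1}\beta'$. At that coordinate, $(J+aP)\beta$ equals $(1-a)t(\beta)/q$, and $t(\beta)\ge r\beta_-$. Thus (A.13) gives

$$
\|M-\pi\|\lesssim\eta_3+(s\sqrt T)^{-1}.
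$$

The right side is small, so (A.12) also applies, with $m=K+1$. Combining the two bounds,

$$
\|M-\pi\|\lesssim\eta_3+\min\{\eta_{K+1},(s\sqrt T)^{-1}\}
\asymp I_{\rm or}^{-1/2}+I_{\rm sc}^{-1/2}.
$$

Equations (A.13) and (A.14) complete the proof. ∎

### A.5 Proof of Theorem 6.4(ii)

**Lemma A.1 (Finite perturbations).** Let $Q$ be regular and $D$ balanced. Fix $k\ge2$ and $\delta\in(0,1)$. Let $\mathbf1^\top M=\mathbf1^\top$ and $\varepsilon=\|M-I\|$. Suppose that one of the following holds, with $\varepsilon_0$ a small constant:

(a) $\varepsilon\le\varepsilon_0$, and $c$ and $Mc$ have the same conditional moments given $t$ in all degrees below $k$;

(b) $\varepsilon\le\varepsilon_0\lambda_s$, and $\mathbb E[G(Mc)\mid t]=0$ for all $G\in\mathfrak a$ of degree below $k$.

Then some law $Q'$ with $|dQ'/dQ-1|\le\delta$ satisfies

$$
H^2(\mathbb P_{D,Q},\mathbb P_{DM^{-1},Q'})\lesssim\varepsilon^2s^{2k},
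$$

where $H$ is the Hellinger distance for one training observation. In case (a), $Q'=Q$. In case (b), $Q'$ is exchangeable if $M$ commutes with permutations.

*Proof.* If $t$ is bounded, let $L\ge1$ bound $|t|$. Otherwise take $L=C\sqrt{\log(1/s)}$, with $C$ so large that $\mathbb E[\|c\|^2\mathbf1\{|t|>L\}]\lesssim s^{2k}$. We keep the law of $t$ and change $Q_\tau$ only for $|\tau|\le L$.

*Restriction to a slice.* Let $\mathcal P_j$ denote the polynomials on $\mathbb R^q$ of degree at most $j$. We claim that the elements of $\mathcal P_{k-1}$ vanishing $\mu_\tau$-almost everywhere form the space

$$
(\mathfrak a\cap\mathcal P_{k-1})+(t-\tau)\mathcal P_{k-2}. \tag{A.16}
$$

Indeed, such a polynomial restricts on $V_S$ to $(t-\tau)p_S$. The quotients $p_S$ agree on every nonzero intersection $V_S\cap V_{S'}$. Their constant terms all agree, because for $K\ge2$ any two supports are joined by a chain of overlapping supports. They therefore assemble, coefficient by coefficient, into one element of $\mathcal P_{k-2}$. This proves the claim.

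Moreover, $(t-\tau)p\in\mathfrak a$ only if $p\in\mathfrak a$. Hence the dimension of (A.16) does not depend on $\tau$.

The Gram matrix of the monomials of $\mathcal P_{k-1}$ in $L^2(\mu_\tau)$ thus has constant rank, and its entries are polynomials in $\tau$. The product of its nonzero eigenvalues is a polynomial with no real zero, so it is bounded below. The pseudoinverse therefore grows at most polynomially in $|\tau|$.

*Reweighting.* On $\mathcal P_{k-1}$, define $\Lambda_\tau(p)=\mathbb E_{Q_\tau}[p(Mc)-p(c)]$. In case (a) this functional is zero. In case (b) it vanishes on (A.16) and has coefficient norm $O\{\varepsilon(1+|\tau|)^k\}$.

It therefore has a polynomial Riesz representative $h_\tau\in L^2(\mu_\tau)$, measurable in $\tau$. For a fixed $b_1$,

$$
|h_\tau|\lesssim\varepsilon(1+|\tau|)^{b_1}\quad\text{on the support of }\mu_\tau.
$$

Put $Q'_\tau=Q_\tau+h_\tau\mu_\tau$. It has mass one because $\Lambda_\tau(1)=0$. Its density ratio to $Q_\tau$ is within $\delta$ of one if $b_0\ge b_1/2$ and $\varepsilon_0$ is small. If $M$ commutes with permutations, uniqueness of the representative makes $Q'_\tau$ exchangeable.

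By construction, if $c'\sim Q'_\tau$, then $M^{-1}c'$ and $c\sim Q_\tau$ have the same moments below degree $k$.

*Divergence.* Put $U=Dc-\tau u$ and $U'=DM^{-1}c'-\tau u$, and let $\Delta_j=\mathbb EU'^{\otimes j}-\mathbb EU^{\otimes j}$. Then $\Delta_j=0$ for $j<k$. Regularity and the bound on $h_\tau$ give

$$
\|\Delta_j\|\le\varepsilon(1+|\tau|)^{b_1}\{Cs(1+|\tau|)\sqrt j\}^j.
$$

Balance and exchangeability give $\mathbb EU=0$. By Jensen's inequality, the density of $U+\xi$ is at least $e^{-\mathbb E\|U\|^2/2}$ times the standard normal density. Hermite orthogonality now yields

$$
\chi^2(U'+\xi\,\|\,U+\xi)
\le e^{\mathbb E\|U\|^2/2}\sum_{j\ge k}\frac{\|\Delta_j\|^2}{j!}
\lesssim\varepsilon^2s^{2k}(1+|\tau|)^{2b_1+2k}.
$$

The series is geometrically bounded because $j^j/j!\le e^j$ and $sL$ is small for $s\le s_0$.

For $|\tau|>L$, use the same code in both experiments. The conditional squared Hellinger distance is then $O(\varepsilon^2s^2\mathbb E_{Q_\tau}\|c\|^2)$. Integrating both bounds over $\tau$, by joint convexity of $H^2$, proves the lemma. ∎

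We apply the lemma and the two-point bound to three pairs. In each, $D$ is balanced, and $\beta$ takes one value in $(\beta_-,\beta_+)$ on a support containing $\{1,2\}$. By (A.15), the targets are at distance of order $s\varepsilon$. Below, $\varepsilon_0$ is a sufficiently small constant.

**Pair 1: orientation.** This is the compensated pair of Peng (2026a). Choose a skew $\Omega$ with $\Omega\mathbf1=\Omega\beta=0$ and $\Omega(e_1-e_2)\ne0$. It exists because $e_1-e_2$ lies in $\{\mathbf1,\beta\}^\perp$, which has dimension at least two.

For $M=e^{\varepsilon\Omega}$, equation (A.9) verifies condition (a) with $k=3$. The test mean is unchanged. Taking $\varepsilon=\varepsilon_0(1\wedge I_{\rm or}^{-1/2})$ gives the first term in the bound for $\mathcal R_{\rm ex}$.

**Pair 2: scale.** Take $M=I+\varepsilon P$, which commutes with permutations. Condition (b) holds with $k=K+1$, since $\mathfrak a$ has no nonzero element of lower degree.

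Keeping $\beta$ fixed moves the test mean by $O(s\varepsilon)$. The joint squared Hellinger distance is therefore $O(\varepsilon^2I_{\rm sc})$. Taking $\varepsilon=\varepsilon_0(\lambda_s\wedge I_{\rm sc}^{-1/2})$ gives the second term.

**Pair 3: rotation of two code coordinates.** Let $M$ fix coordinates $3,\dots,q$, and put

$$
(Mc)_1=\frac{1+\varepsilon}{1+\varepsilon^2}(c_1+\varepsilon c_2),
\qquad
(Mc)_2=\frac{1-\varepsilon}{1+\varepsilon^2}(c_2-\varepsilon c_1).
$$

Its column sums are one. Let $|B|=K+1$. If $B$ does not contain both $1$ and $2$, then $(Mc)_B=0$ on $V$. If it contains both, then on $V$ the product $(Mc)_B$ is a constant multiple of

$$
(c_2^2-c_1^2)\,c_{B\setminus\{1,2\}}.
$$

This has conditional mean zero by exchangeability. So condition (b) holds with $k=K+2$.

For small $\varepsilon$, the vector $\beta'=M\beta$ is admissible and has the same support as $\beta$. Since $DM^{-1}\beta'=D\beta$, the test laws coincide for every $T$. Taking $\varepsilon=\varepsilon_0\{\lambda_s\wedge(Ns^{2K+4})^{-1/2}\}$ proves the bound for $\mathcal R_{\rm sp}$.

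All three alternatives have density ratio to $Q$ within $\delta$ of one, which proves the last assertion. ∎
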